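\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}

\title{An Elementary Proof of the Slow Variation Criterion for the Multivariate CLT and for Gaussian Limits of L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grabchak proved that sums of iid random vectors in $\mathbb R^d$ have a nonconstant, possibly degenerate, Gaussian limit under centering and scalar norming exactly when the truncated covariance matrix is slowly varying. He also found the norming constants and treated L\'evy processes without Gaussian part at long and short times. We give a short common proof of these results. It rests on the continuity theorem for characteristic functions and, for processes, the L\'evy--Khintchine formula. It needs no theorem on triangular arrays, on convergence of infinitely divisible laws, or on regular variation, and it does not assume the one-dimensional case.
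\end{abstract}

\section{Introduction}

By a theorem of L\'evy, Khintchine, and Feller, a law on the line that is not a point mass is attracted to the normal law if and only if its truncated second moment varies slowly; see \cite{Feller} or \cite{Kallenberg}. Attraction to nondegenerate Gaussian laws on $\mathbb R^d$ is characterized in \cite{Rvaceva} for scalar norming and in \cite{HK} for matrix norming. Results for L\'evy processes appear in \cite{DM} and \cite{Ivanovs} for $d=1$, and in \cite{MM} for matrix norming at short times. Grabchak \cite{Grabchak} introduced a notion of slow variation for matrices and showed that it characterizes attraction, under scalar norming, to any nonconstant Gaussian law. The purpose of this note is to simplify the proof of his theorems.

The proof in \cite{Grabchak} calls on the convergence theorems for triangular arrays and for infinitely divisible laws in \cite{MS}, Karamata's theorem, the sequential criterion for regular variation, and the theorem on asymptotic inverses. It also needs a separate argument that $a_{t+1}\sim a_t$ for the norming function. For sums it appeals to the one-dimensional theory and treats finite and infinite variance separately.

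We replace these tools by two observations. The first is that the difference $4f(x)-f(2x)$ cancels the quadratic part of $f$ and retains the tails. For $f(x)=1-\cos x$ this shows that a Gaussian limit makes large summands negligible. For $f(x)=1\wedge|x|^2$ it shows that slow variation does the same. The second is that the function $G(r)=\rE(1\wedge|X|^2/r^2)$, where $X$ is a summand, is monotone, so that its asymptotics along the norming sequence can be inverted by comparison. This one step gives the slow variation of the matrix, the formula for the norming constants, and their regular variation. The finiteness of the variance affects only the form of the constants, and we never need to know that the mean exists.

The remaining ingredients are classical. As in \cite{Grabchak}, we pass through the normal convergence criterion (see \cite{GK}), but we prove the case that we use. Symmetrization, truncation, averaging over frequencies, and Lindeberg's Taylor estimate are standard. The cosine identity in Lemma \ref{lem:fourier} is the one behind the familiar inequality $1-\operatorname{Re}\varphi(2z)\le4(1-\operatorname{Re}\varphi(z))$ for characteristic functions. The tail estimate in Lemma \ref{lem:slow} is well known, and the comparison of integrals in its proof is the usual first step toward Karamata's theorem \cite[Section VIII.9]{Feller}. The function $G$ has long been used to define norming constants, see e.g.\ \cite{Pruitt}.

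Section 2 fixes the notation, Section 3 states the theorems, and Section 4 proves them.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $x^\top$ for the transpose of a column vector $x$. Throughout, $c\in\{0,\infty\}$, with $1/0=\infty$ and $1/\infty=0$. The notation $f\in RV^c_\alpha$ means that $f$ is positive near $c$ and $f(\lambda r)/f(r)\to\lambda^\alpha$ as $r\to c$ for each $\lambda>0$. A sequence $a_n$ is identified with the function $a_{\lfloor t\rfloor}$. The following definition is from \cite{Grabchak}.

\begin{defn}
A function $A_\bullet:(0,\infty)\to\mathbb R^{d\times d}$ belongs to $MRV^c_0(B)$ if $\tr A_\bullet\in RV^c_0$ and $A_r/\tr A_r\to B$ as $r\to c$.
\end{defn}

To a measure $M$ on $\mathbb R^d$ with
\begin{equation}\label{eq:int}
\int(1\wedge|x|^2)M(\rd x)<\infty
\end{equation}
we attach the functions $T(r)=M(|x|>r)$,
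\[
U(r)=\int_{|x|\le r}|x|^2M(\rd x),\qquad
G(r)=\int\Big(1\wedge\frac{|x|^2}{r^2}\Big)M(\rd x)=T(r)+\frac{U(r)}{r^2}.
\]
The function $G$ is nonincreasing, and $G(r)\to0$ as $r\to\infty$ by dominated convergence. When $U$ is positive near $c$ we set
\begin{equation}\label{eq:h}
h(r)=\frac{r^2}{U(r)},\qquad h^\leftarrow(t)=\inf\{r>r_0:h(r)>t\}.
\end{equation}
Here $r_0=0$ if $c=0$, and $r_0$ is any fixed point with $U(r_0)>0$ if $c=\infty$. Such a cutoff must be understood in \cite{Grabchak} as well, because $h(0+)=\infty$ when $M$ is finite.

We quote two results. The continuity theorem \cite[Theorem 5.3]{Kallenberg} says that probability measures on $\mathbb R^d$ converge weakly to a probability measure if and only if their characteristic functions converge pointwise to its characteristic function, and that this convergence is then locally uniform. The L\'evy--Khintchine formula \cite[Section 8]{Sato} says that a L\'evy process without Gaussian part satisfies
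\begin{equation}\label{eq:LK}
\rE e^{i\langle z,X_t\rangle}=\exp\Big\{it\langle z,b\rangle+t\int\Big(e^{i\langle z,x\rangle}-1-\frac{i\langle z,x\rangle}{1+|x|^2}\Big)M(\rd x)\Big\},
\end{equation}
where $b\in\mathbb R^d$ and the L\'evy measure $M$ satisfies \eqref{eq:int} and $M(\{0\})=0$.

\section{Main Results}

Fix a symmetric nonnegative-definite matrix $B\ne0$, possibly singular, and put $k=1/\tr B$. The next two statements are Theorems 1 and 2 of \cite{Grabchak}.

\begin{thrm}\label{thm:sums}
Let $X_1,X_2,\dots$ be iid with law $\mu$ on $\mathbb R^d$, let $S_n=X_1+\dots+X_n$, and put
\begin{equation}\label{eq:Asums}
m_r=\int_{|x|\le r}x\,\mu(\rd x),\qquad A_r=\int_{|x|\le r}xx^\top\mu(\rd x)-m_rm_r^\top.
\end{equation}
Then $a_nS_n-\xi_n\cond N(0,B)$ for some constants $a_n>0$ and $\xi_n\in\mathbb R^d$ if and only if $A_\bullet\in MRV^\infty_0(kB)$. Every such sequence $a_\bullet$ belongs to $RV^\infty_{-1/2}$ and satisfies
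\[
a_n\sim\begin{cases}
\big(kn\tr\Cov X_1\big)^{-1/2}&\text{if }\rE|X_1|^2<\infty,\\
k^{-1/2}/h^\leftarrow(n)&\text{if }\rE|X_1|^2=\infty,
\end{cases}
\]
where $h^\leftarrow$ is given by \eqref{eq:h} with $M=\mu$ and $c=\infty$.
\end{thrm}

\begin{thrm}\label{thm:levy}
Let $c\in\{0,\infty\}$, let $\{X_t:t\ge0\}$ be a L\'evy process on $\mathbb R^d$ with no Gaussian part and L\'evy measure $M$, and put
\begin{equation}\label{eq:Alevy}
A_r=\int_{|x|\le r}xx^\top M(\rd x).
\end{equation}
Then $a_tX_t-\xi_t\cond N(0,B)$ as $t\to c$ for some nonrandom $a_t>0$ and $\xi_t\in\mathbb R^d$ if and only if $A_\bullet\in MRV^c_0(kB)$. Every such function $a_\bullet$ belongs to $RV^c_{-1/2}$ and satisfies $a_t\sim k^{-1/2}/h^\leftarrow(t)$ as $t\to c$.
\end{thrm}

As observed in \cite{Grabchak}, the term $m_rm_r^\top$ can be dropped if the limit is not prescribed.

\begin{cor}\label{cor}
Suppose that $\mu$ is not a point mass. Then $\mu$ is attracted, in the sense of Theorem \ref{thm:sums}, to some nonconstant Gaussian law if and only if $A'_r=\int_{|x|\le r}xx^\top\mu(\rd x)$ belongs to $MRV_0^\infty(B')$ for some $B'$.
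\end{cor}

\section{Proofs}

Write $q(z)=\frac12\langle z,Bz\rangle$. The index $t$ tends to $c$, through the positive reals or through the integers.

\begin{lemma}\label{lem:fourier}
Fix $R>0$. For measures $\nu_t$ satisfying \eqref{eq:int}, let
\[
\Psi_t(z)=\int\big(1-e^{i\langle z,y\rangle}+i\langle z,y\rangle1_{|y|\le R}\big)\nu_t(\rd y),\qquad\psi_t=\operatorname{Re}\Psi_t.
\]
If $\psi_t\to q$ locally uniformly, then
\begin{equation}\label{eq:L}
\nu_t(|y|>s)\to0\ \text{ for all }s>0,\qquad\int_{|y|\le R}yy^\top\nu_t(\rd y)\to B.
\end{equation}
Conversely, \eqref{eq:L} implies that $\Psi_t\to q$ pointwise.
\end{lemma}

\begin{proof}
Since $4(1-\cos v)-(1-\cos2v)=2(1-\cos v)^2$, we have, locally uniformly,
\[
2\int(1-\cos\langle z,y\rangle)^2\nu_t(\rd y)=4\psi_t(z)-\psi_t(2z)\to4q(z)-q(2z)=0.
\]
Let $z$ be $u$ times a coordinate vector, integrate over $u\in[0,1]$, and sum over the coordinates. For some constant $\kappa>0$, Jensen's inequality gives
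\[
\int_0^1(1-\cos uv)^2\rd u\ge\Big(1-\frac{\sin v}{v}\Big)^2\ge\kappa(1\wedge v^4),\qquad v\neq0.
\]
Hence $\int(1\wedge|y|^4)\nu_t(\rd y)\to0$. Each of the functions
\[
1_{|y|>s}\qquad\text{and}\qquad1-\cos\langle z,y\rangle-\tfrac12\langle z,y\rangle^21_{|y|\le R}
\]
is bounded and is $O(|y|^4)$ at the origin, so its integral against $\nu_t$ tends to zero. As $\psi_t\to q$, this gives \eqref{eq:L}.

For the converse, let $f(y)=1-e^{i\langle z,y\rangle}+\big(i\langle z,y\rangle-\frac12\langle z,y\rangle^2\big)1_{|y|\le R}$. This function is bounded, and $|f(y)|\le s|z|^3|y|^2$ when $|y|\le s\le R$. By \eqref{eq:L}, $\limsup\int|f|\,\rd\nu_t\le s|z|^3\tr B$. Letting $s\downarrow0$ gives $\int f\,\rd\nu_t\to0$, and so $\Psi_t(z)\to q(z)$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $M$ satisfy \eqref{eq:int} and suppose that $U\in RV^c_0$. Then $h(r)T(r)\to0$ as $r\to c$. Further, $h^\leftarrow(t)\to c$ as $t\to c$, and $h(h^\leftarrow(t))=t$ for $t$ near $c$.
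\end{lemma}

\begin{proof}
If $c=0$, then halving a small $r$ at least doubles $U(r)/r^2$, so $G(0+)=\infty$. Thus $G(r)\to1/c$ as $r\to c$ in both cases. By Fubini's theorem, $G(r)=2\int_r^\infty U(u)u^{-3}\rd u$. Since $4\wedge v^2-1\wedge v^2\ge3\cdot1_{|v|>2}$,
\[
3T(2r)\le4G(2r)-G(r)=2\int_r^\infty\frac{U(2u)-U(u)}{u^3}\,\rd u=o(G(r)).
\]
The last step holds because $U(2u)-U(u)=o(U(u))$ as $u\to c$. (When $c=0$, a fixed range $u\ge\delta$ contributes a finite constant, while $G(r)\to\infty$.) As $G(r)\le4G(2r)$, we obtain $T=o(G)$. Since $G=T+1/h$, it follows that $hT\to0$ and $h\sim1/G\to c$.

Let $\rho=h^\leftarrow(t)$. If $c=\infty$, then $\sqrt{tU(r_0)}\le\rho<\infty$. If $c=0$, then $0<\rho\le\epsilon$ whenever $0<t<h(\epsilon)$. So $\rho\to c$, and $\rho>r_0$ for $t$ near $c$. Right continuity gives $h(\rho)\ge t$. For $r_0<r<\rho$ we have $r^2\le tU(r)\le tU(\rho)$, and letting $r\uparrow\rho$ gives $h(\rho)\le t$.
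\end{proof}

We now treat the two theorems together. For \emph{sums}, $M=\mu$ is not a point mass, $c=\infty$, $t$ is an integer, and $A_r$ is given by \eqref{eq:Asums}. For \emph{processes}, $A_r$ is given by \eqref{eq:Alevy}. In both settings there is a constant $\gamma>0$ such that
\begin{align}
\tr A_r&=(\gamma+o(1))U(r)\quad\text{as }r\to c,\label{eq:trace}\\
\|A_{r'}-A_r\|&\le3(r')^2T(r)\quad\text{for }r\le r'.\label{eq:incr}
\end{align}
To see \eqref{eq:incr}, note that the integral of $xx^\top$ changes by at most $(r')^2T(r)$ and that, for sums, $|m_{r'}-m_r|\le r'T(r)$ and $|m_r|,|m_{r'}|\le r'$. As for \eqref{eq:trace}, processes have $\tr A_r=U(r)$ for all $r$, so $\gamma=1$. Sums have $\tr A_r=U(r)-|m_r|^2$. If $\rE|X_1|^2<\infty$, this gives $\gamma=\tr\Cov X_1/\rE|X_1|^2$. Otherwise $\gamma=1$: we have $U(r)\to\infty$ and, by Cauchy--Schwarz, $|m_r|\le K+\sqrt{T(K)U(r)}$ for every $K>0$, so $|m_r|^2=o(U(r))$.

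\begin{lemma}\label{lem:invert}
In either setting, $A_\bullet\in MRV^c_0(kB)$ if and only if there are $a_t>0$ with
\begin{equation}\label{eq:C}
tT(s/a_t)\to0\ \text{ for all }s>0,\qquad ta_t^2A_{1/a_t}\to B.
\end{equation}
Every such $a_\bullet$ belongs to $RV^c_{-1/2}$ and satisfies $a_t\sim(k\gamma)^{-1/2}/h^\leftarrow(t)$.
\end{lemma}

\begin{proof}
Put $\beta=1/(k\gamma)$. If $A_\bullet\in MRV^c_0(kB)$, then $U\in RV^c_0$ and $A_r/U(r)\to B/\beta$ by \eqref{eq:trace}. Take $a_t=\sqrt\beta/h^\leftarrow(t)$ for $t$ near $c$. By Lemma \ref{lem:slow}, $1/a_t\to c$ and
\[
ta_t^2U(s/a_t)=\beta\,\frac{U(s/a_t)}{U(\sqrt\beta/a_t)}\to\beta,\qquad s>0.
\]
Multiplying by $s^{-2}h(s/a_t)T(s/a_t)\to0$ gives the first part of \eqref{eq:C}. The case $s=1$ gives the second.

Conversely, assume \eqref{eq:C}. By \eqref{eq:incr},
\begin{equation}\label{eq:unif}
ta_t^2A_{s/a_t}\to B\quad\text{uniformly for $s$ in compact subsets of }(0,\infty).
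\end{equation}
Taking traces gives $ta_t^2U(s/a_t)\to\beta$. (For sums, \eqref{eq:trace} applies because \eqref{eq:C} forces $a_nX_1\to0$ in probability, and hence $a_n\to0$.) Therefore
\begin{equation}\label{eq:G}
tG(s/a_t)\to\beta/s^2,\qquad s>0.
\end{equation}
It follows that, whenever $\rho>0$ and $t\to c$ vary together,
\begin{equation}\label{eq:key}
tG(\rho)\to\ell\in(0,\infty)\quad\text{implies}\quad a_t\rho\to\sqrt{\beta/\ell}.
\end{equation}
Indeed, if $0<s<\sqrt{\beta/\ell}<s'$, then eventually $G(s/a_t)>G(\rho)>G(s'/a_t)$, and so $s<a_t\rho<s'$ by monotonicity. We apply \eqref{eq:key} three times.

First, \eqref{eq:G} shows that $G$ is positive and, if $c=0$, unbounded. Thus $1/G(\rho)\to c$ as $\rho\to c$. Let $\rho\to c$ through the reals and take $t=1/G(\rho)$, rounded up in the case of sums. Then $a_t\rho\to\sqrt\beta$, so \eqref{eq:unif} gives $ta_t^2A_{\lambda\rho}\to B$ for each $\lambda>0$. Dividing by $ta_t^2\tr A_\rho\to1/k$, we get $A_{\lambda\rho}/\tr A_\rho\to kB$. Since $\tr(kB)=1$, this says that $A_\bullet\in MRV^c_0(kB)$.

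Second, take $\rho=h^\leftarrow(t)$. Lemma \ref{lem:slow} now applies and gives $tG(\rho)=1+h(\rho)T(\rho)\to1$. Hence $a_th^\leftarrow(t)\to\sqrt\beta$.

Third, take $\rho=1/a_{t'}$, where $t'/t\to\lambda\in(0,\infty)$. Then $tG(\rho)\to\beta/\lambda$ by \eqref{eq:G}, so $a_t/a_{t'}\to\sqrt\lambda$. Hence $a_\bullet\in RV^c_{-1/2}$.
\end{proof}

It remains to check that \eqref{eq:C} holds exactly when the norming $a_t$, with some centering, produces the limit $N(0,B)$.

\begin{proof}[Proof of Theorem \ref{thm:levy}]
Let $\nu_t$ be the image of $tM$ under $x\mapsto a_tx$, and let $R=1$. Then \eqref{eq:L} and \eqref{eq:C} are the same condition. By \eqref{eq:LK}, the characteristic function of $a_tX_t-\xi_t$ is $\exp\{i\langle z,b_t-\xi_t\rangle-\Psi_t(z)\}$, where
\[
b_t=ta_tb+ta_t\int x\Big(1_{a_t|x|\le1}-\frac1{1+|x|^2}\Big)M(\rd x).
\]
If $a_tX_t-\xi_t\cond N(0,B)$, then taking moduli shows that $\psi_t\to q$ locally uniformly, and Lemma \ref{lem:fourier} gives \eqref{eq:C}. If \eqref{eq:C} holds, the same lemma gives convergence with $\xi_t=b_t$. Now apply Lemma \ref{lem:invert} with $\gamma=1$.
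\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sums}]
If $\mu$ is a point mass, then $S_n$ is constant and $A_r=0$, so both sides of the equivalence fail. Assume that it is not. Let $X,X'$ be independent with law $\mu$, let $Z_n=a_nX1_{a_n|X|\le1}$, and define $Z_n'$ from $X'$ in the same way. Then
\begin{equation}\label{eq:cov}
a_n^2A_{1/a_n}=\Cov Z_n=\tfrac12\rE\big[(Z_n-Z_n')(Z_n-Z_n')^\top\big].
\end{equation}
In both directions we use Lemma \ref{lem:fourier} with $R=2$.

Suppose that $a_nS_n-\xi_n\cond N(0,B)$. Let $\nu_n$ be $n/2$ times the law of $W_n=a_n(X-X')$. Then $1-2\psi_n(z)/n=|\rE e^{i\langle z,a_nX\rangle}|^2$, and the $n$th power of this tends to $e^{-2q(z)}$ locally uniformly. Taking logarithms shows that $\psi_n\to q$ locally uniformly, so \eqref{eq:L} holds. In particular $W_n\to0$ in probability. As $\rP(X\ne X')>0$, it follows that $a_n\to0$. Given $s>0$, we thus have $\rP(a_n|X'|\le s/2)\ge1/2$ for large $n$, and then
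\[
nT(s/a_n)\le2n\rP(|W_n|>s/2)=4\nu_n(|y|>s/2)\to0.
\]
The vectors $Z_n-Z_n'$ and $W_n1_{|W_n|\le2}$ have norm at most $2$, and they differ with probability at most $2T(1/a_n)=o(1/n)$. By \eqref{eq:cov},
\[
na_n^2A_{1/a_n}=\int_{|y|\le2}yy^\top\nu_n(\rd y)+o(1)\to B.
\]
This proves \eqref{eq:C}.

Suppose instead that \eqref{eq:C} holds. Then $\rE Z_n\to0$ by bounded convergence. Let $\nu_n$ be $n$ times the law of $Y_n=Z_n-\rE Z_n$. For large $n$ we have $\nu_n(|y|>2s)\le nT(s/a_n)$. Together with $|Y_n|\le2$ and \eqref{eq:cov}, this gives \eqref{eq:L}. Since $\rE Y_n=0$,
\[
\big(\rE e^{i\langle z,Y_n\rangle}\big)^n=\big(1-\Psi_n(z)/n\big)^n\to e^{-q(z)}.
\]
Outside an event of probability at most $nT(1/a_n)\to0$, the vector $a_nS_n-n\rE Z_n$ equals a sum of $n$ independent copies of $Y_n$. It therefore converges in distribution to $N(0,B)$.

Lemma \ref{lem:invert} now gives every assertion except the formula for $a_n$ when $\rE|X|^2<\infty$. In that case $A_{1/a_n}\to\Cov X$, and the formula follows by taking traces in \eqref{eq:C}.
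\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\rE|X_1|^2<\infty$, then $A_r$ and $A_r'$ converge to matrices with positive trace, so both are matrix slowly varying. Otherwise $\|A_r'-A_r\|=|m_r|^2=o(\tr A_r')$, so one belongs to $MRV^\infty_0(B')$ exactly when the other does. A limiting matrix is necessarily symmetric and nonnegative-definite with trace one, so Theorem \ref{thm:sums} applies.
\end{proof}

\end{document}
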